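# The Exact Price of Privacy for Unbounded Gaussians, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity, including its leading constant, of estimating an arbitrary high-dimensional Gaussian $\mathcal N(\mu,\Sigma)$ under strong $(\varepsilon,\delta)$-differential privacy. If $\varepsilon$ is smaller than the target Mahalanobis error $\alpha\ge d^{-O(1)}$ by a polylogarithmic factor, a polynomial-time estimator succeeds with $(\sqrt\pi+o(1))\,d^2/(\alpha\varepsilon)$ samples and no prior bounds on $\mu$ or $\Sigma$. With any smaller constant, and $\delta=o(\varepsilon/d)$, every private estimator fails with probability tending to one. The main tool is a variant of the Gaussian mechanism in which the weight of each record depends on the noise.

## 1 Introduction

An estimate computed from personal data can disclose the records behind it. Differential privacy (DP) [DMNS06] prevents this, at a cost in sample size. We study that cost for the problem of estimating a Gaussian in $\mathbb R^d$ about which nothing is known in advance.

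Kamath, Mouzakis, Singhal, Steinke and Ullman [KMSSU22] solved this problem in polynomial time. Their estimator achieves
$$\|\hat\Sigma-\Sigma\|_\Sigma:=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le\alpha,\qquad \|\hat\mu-\mu\|_\Sigma:=\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le\alpha \tag{1}$$
with $d^2/\alpha^2+d^2/(\alpha\varepsilon)+d^{5/2}/\varepsilon$ samples, up to logarithmic factors. Other work removed the last term [AL22, HKMN23, BHS23] and showed that the middle term is necessary up to a constant [KMS22, PH24].

Privacy therefore dominates the sample size when $\varepsilon\ll\alpha$, and in this regime the known bounds do not determine its price. Estimators built on the Gaussian mechanism lose a factor of $\sqrt{\log(1/\delta)}$. The efficient estimator of [HKMN23] avoids that factor but loses other logarithms. The lower bounds have unspecified constants. We ask what the price is exactly, and whether an efficient algorithm must pay more than an inefficient one.

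### 1.1 Results

**Theorem 1.1 (Informal; see Theorem 6.1).** *Let $d\to\infty$, $d^{-O(1)}\le\alpha\le1$, $\log(1/\delta)\le d^{o(1)}$ and $\varepsilon\le\alpha/\mathrm{polylog}(d/\delta)$. For every constant $\gamma>0$ there is a polynomial-time $(\varepsilon,\delta)$-DP estimator with the following guarantee. For every $\mu$ and every positive semidefinite $\Sigma$, given*
$$n\ge(1+\gamma)\,\frac{\sqrt\pi\,d^2}{\alpha\varepsilon}$$
*samples from $\mathcal N(\mu,\Sigma)$, it satisfies (1) with high probability. For total variation error $\alpha=o(1)$, it needs only $(1+\gamma)\,d^2/(2\alpha\varepsilon)$ samples.*

Neither constant can be lowered, whatever the running time.

**Theorem 1.2 (Informal; see Theorem 7.1).** *Let $d\to\infty$, $\varepsilon\to0$ and $\delta=o(\varepsilon/d)$. If $1+\gamma$ is replaced by $1-\gamma$ in either sample size, then every $(\varepsilon,\delta)$-DP estimator has worst-case success probability $o(1)$. This holds even if it is known that $\mu=0$ and $\|\Sigma-I\|_{op}=o(1)$.*

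In total variation, the sample complexity is thus asymptotic to the number of parameters divided by $\alpha\varepsilon$. To first order it does not depend on $\delta$. Neither computational efficiency nor the lack of prior bounds affects the leading constant. Table 1 compares these results with earlier ones.

| Reference | Sample complexity | Running time |
|---|---|---|
| [AAK21] | $\tilde O\big(\frac{d^2}{\alpha\varepsilon}\big)$ | Unbounded |
| [KMSSU22] | $\tilde O\big(\frac{d^2}{\alpha\varepsilon}+\frac{d^{5/2}}{\varepsilon}\big)\cdot\mathrm{polylog}\frac1\delta$ | Polynomial |
| [AL22, BHS23] | $\tilde O\big(\frac{d^2}{\alpha\varepsilon}\sqrt{\log(1/\delta)}\big)$ | Polynomial |
| [HKMN23] | $\tilde O\big(\frac{d^2}{\alpha\varepsilon}\big)$ | Polynomial |
| **Theorem 1.1** | $(\sqrt\pi+o(1))\frac{d^2}{\alpha\varepsilon}$ | Polynomial |
| [KMS22, PH24] | $\Omega\big(\frac{d^2}{\alpha\varepsilon}\big)$ | Lower bound |
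| **Theorem 1.2** | $(\sqrt\pi-o(1))\frac{d^2}{\alpha\varepsilon}$ | Lower bound |

*Table 1: Bounds for guarantee (1) in the regime of Theorems 1.1 and 1.2. Lower-order terms are omitted.*

Theorem 1.1 does not cover the case where $\varepsilon$ is within a polylogarithmic factor of $\alpha$, and we leave the constant there open. For still larger $\varepsilon$, the non-private term $d^2/\alpha^2$ already dominates the known bounds. The theorem also does not cover fixed $d$ or superpolynomially small $\alpha$. Unlike [HKMN23], it makes no robustness claim.

### 1.2 Overview of Techniques

As in [KLSU19, KMSSU22], we first precondition the data. The estimator of [BHS23] does this with a negligible share of the samples. It remains to release the sum of vectors $a_j\propto z_jz_j^T-I$ in dimension $D=d(d+1)/2$, scaled to have norm just below one.

The Gaussian mechanism releases $g+\tau\sum_ja_j$ with $g\sim\mathcal N(0,I)$. A record $a$ then has privacy loss about $\tau\langle a,g\rangle$. The tail of this variable causes the factor $\sqrt{\log(1/\delta)}$. We release instead, up to small corrections,
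$$g+\tau\sum_j a_j\,\omega(\langle a_j,g\rangle),$$
where $\omega$ is a multiple of the Mills ratio. Adding a record $a$ can be undone by moving $g$ to $g-\tau a\,\omega(t)$, where $t=\langle a,g\rangle$. To first order, this move changes the logarithm of the Gaussian measure by $\tau(t\omega(t)-\omega'(t))$. Our $\omega$ has Gaussian mean one and solves
$$t\omega(t)-\omega'(t)=\sqrt{\pi/2}\;\mathrm{sign}(t).$$
The release is therefore essentially unbiased, and replacing a record costs at most about $\sqrt{2\pi}\,\tau$, with no tail.

The difficulty is that moving $g$ also changes the weights of all the other records. We bound this side effect by the operator norm of a single matrix of empirical moments. We test privately that this norm is small, and hide the side effect under a little extra noise. Gaussian data pass the test when $\varepsilon\ll\alpha$.

**Theorem 1.3 (Informal; see Theorem 5.4).** *There is a polynomial-time algorithm for summing vectors of norm below one that is $(\varepsilon,\delta)$-DP on all inputs. On nearly orthogonal inputs that satisfy a moment condition, its error is $(\sqrt{2\pi}/\varepsilon)\,g$ with $g\sim\mathcal N(0,I)$, up to an arbitrarily small relative error.*

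Some condition on the input is needed, because the factor $\sqrt{\log(1/\delta)}$ is unavoidable for worst-case sums [SU16].

The lower bound is a fingerprinting argument. The usual comparison of a sample with one independent copy loses a constant factor, so we compare many copies at once. We also truncate the spectrum of the estimator's error, which makes the relevant score nearly Gaussian.

### 1.3 Related Work

**Private Estimation of Unbounded Gaussians.** A nonconstructive, nearly optimal bound appears in [AAK21]. Efficient estimators were given in [KMSSU22, AL22, KMV22, TCKMS22] and later in [AKTVZ23, HKMN23, BHS23]. The result closest to Theorem 1.1 is that of Hopkins, Kamath, Majid and Narayanan [HKMN23], which is optimal up to logarithmic factors.

**Lower Bounds.** Fingerprinting [BUV14] was applied to covariance estimation in [KMS22, Nar23, PH24]. Our integration by parts is the one used in the van Trees inequality [GL95] and the score attack [CWZ23].

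**Related Techniques.** The sign of a projection, and the accompanying constant $\sqrt{\pi/2}$, appear in the locally private mechanism of [DJW18]. An exponential mechanism with nearly Gaussian output is used for vertically distributed covariance estimation in [QG26]. The equation for $\omega$ is Stein's equation [Ste72]. Privacy proofs by change of variables are familiar from objective perturbation [CMS11], and covering a small discrepancy with extra noise appears in [INSTTW19].

Our test follows propose-test-release [DL09] and uses a sum-of-squares program as a low-sensitivity statistic, as in [HKM22]. Our stable weights play the role of the filters in [TCKMS22, BHS23]. They come from a regularized fractional matching, in the spirit of work on node privacy [RS16, ASSSU26].

### 1.4 Organization of the Paper

Section 2 collects background. Sections 3 and 4 give two deterministic subroutines, which Section 5 combines into the private summation algorithm. Section 6 presents the Gaussian estimator, and Section 7 proves the lower bound. Appendix A contains a calculation about total variation distance.

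## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm on matrices and tensors. We write $\|\cdot\|_{op}$ for the operator norm, and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. The symmetric $d\times d$ matrices are identified isometrically with $\mathbb R^D$, where $D=d(d+1)/2$. Algorithms use real arithmetic and exact Gaussian and Laplace samples.

### 2.1 Differential Privacy Preliminaries

**Definition 2.1 ([DMNS06]).** Two datasets of equal size are *neighbors* if they differ in one record. An algorithm $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(X)\in S]\le e^\varepsilon\Pr[M(X')\in S]+\delta$ for all neighbors $X,X'$ and all events $S$.

**Lemma 2.2 (see [DR14, BBG18, Vad17]).** *Let $\varepsilon\le1$.*

1. *Running $(\varepsilon,\delta)$-DP algorithms adaptively on disjoint parts of the data, and post-processing the results, is $(\varepsilon,\delta)$-DP.*
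2. *If a real statistic changes by at most $s$ between neighbors, then adding $\mathrm{Lap}(s/\varepsilon)$ to it is $(\varepsilon,0)$-DP.*
3. *If $\|x-x'\|\le\varepsilon s/\sqrt{2\ln(2/\delta)}$, then $\mathcal N(x,s^2I)(S)\le e^\varepsilon\mathcal N(x',s^2I)(S)+\delta$ for all $S$.*
4. *Running an $(\varepsilon,\delta)$-DP algorithm on a uniformly random $q$-fraction of the records is $(q(e^\varepsilon-1),q\delta)$-DP.*
5. *Over any domain, there is an efficient $(\varepsilon,\delta)$-DP algorithm that, given $O(\log(2/\beta\delta)/\varepsilon)$ identical records, returns their value with probability $1-\beta$.*

**Theorem 2.3 ([BHS23]).** *There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm with the following guarantee. Let $\eta\le1/2$ and $\Sigma\succ0$. Given*
$$\Big(\frac d{\eta^2}+\frac{d^{3/2}}{\eta\varepsilon}\Big)\cdot\mathrm{polylog}\frac{d}{\eta\varepsilon\delta\beta}$$
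*samples from $\mathcal N(\mu,\Sigma)$, with probability $1-\beta$ it returns $\tilde\mu,\tilde\Sigma$ with $\|\tilde\mu-\mu\|_\Sigma\le\eta$ and $\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|_{op}\le\eta$.*

### 2.2 Distribution Estimation Preliminaries

**Fact 2.4 (see [Jan97, Pis86, Tro12]).** *Let $p\ge2$.*

1. *A quadratic polynomial $q$ of a Gaussian vector satisfies $\|q\|_{L^p}\le p\|q\|_{L^2}$ and $\|q\|_{L^2}=O(\|q\|_{L^1})$.*
2. *A smooth vector-valued function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^p}\le O(\sqrt p)\,\|\nabla f\|_{L^p}$.*
3. *Let $Z_1,\dots,Z_n$ be independent matrices with at most $m$ rows and columns. Suppose $\|Z_j\|_{op}\le1$, $\|\mathbb EZ_jZ_j^T\|_{op}\le s^2$ and $\|\mathbb EZ_j^TZ_j\|_{op}\le s^2$. Then $\|\sum_j(Z_j-\mathbb EZ_j)\|_{op}=O(s\sqrt{nt}+t)$ with probability at least $1-2me^{-t}$.*

We also use the standard concentration bounds for norms of Gaussian vectors, Gaussian matrices and empirical covariances [Ver18].

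For a symmetric matrix $E$ and $\xi\sim\mathcal N(0,I_d)$, define
$$|E|_{tv}=\tfrac14\,\mathbb E\,|\xi^TE\xi-\operatorname{tr}E|.$$
This is a norm, and by Fact 2.4(1) it is within absolute constant factors of $\|E\|$. The next lemma is proved in Appendix A.

**Lemma 2.5.** *We have $|E|_{tv}=\|E\|/(2\sqrt\pi)\pm O(\|E\|_{op})$. If moreover $r=\|b\|+\|E\|\le1/2$, then*
$$|E|_{tv}-O(r^2)\le d_{TV}\big(\mathcal N(0,I),\mathcal N(b,I+E)\big)\le|E|_{tv}+\|b\|+O(r^2).$$

### 2.3 Parameters

In Sections 3–5, fix an integer $A\ge1$ and a small constant $\zeta>0$. Set
$$L=\ln\frac{10d}{\beta\delta},\qquad K=4A+10,\qquad B=(1+2\zeta)\sqrt D,\qquad \tau=\frac{(1-4\zeta)\,\varepsilon}{\sqrt{2\pi}},\qquad\theta=L^{-K-2}.$$
We assume $d\ge L^C$ and $\varepsilon\le L^{-C}$, where the constant $C=C(A,\zeta)$ is chosen last. In particular, $d$ and $L$ exceed any required constant.

From now on, $O(\cdot)$ hides absolute constants, $O_*(\cdot)$ hides constants depending on $A$ and $\zeta$, and $\tilde O(\cdot)$ hides factors $L^{O_*(1)}$. None of these depends on $C$.

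The input in these sections is a list $a_1,\dots,a_N\in\mathbb R^D$ with $N\le d^{2A+4}$, together with public signs $\sigma_j\in\{\pm1\}$.

## 3 Stable Weights

This section reduces an arbitrary input to a weighted set of nearly orthogonal vectors. The reduction must not increase the sensitivity by more than a factor close to one.

Call $a$ *admissible* if $1/2\le\|a\|\le1-\zeta$. Two records $i\ne j$ *conflict* if $|\langle a_i,a_j\rangle|>d^{-1/2}$. A vector $w\in[0,1]^N$ is *clean* if its support consists of admissible records with no conflicts.

For clean $w$, the Gram matrix of the tensors $a_j^{\otimes K}$, $j\in\operatorname{supp}w$, has diagonal entries in $[4^{-K},1]$. Its absolute off-diagonal row sums are at most $Nd^{-K/2}\le1/d$. Hence, for all real $x_j$ supported on $\operatorname{supp}w$,
$$\tfrac12\,4^{-K}\sum_jx_j^2\le\Big\|\sum_jx_ja_j^{\otimes K}\Big\|^2\le2\sum_jx_j^2. \tag{2}$$

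> **Algorithm 1: StableWeights$(a_1,\dots,a_N)$**
> 1. Form the conflict graph on the admissible records, and let $\lambda=4/\zeta^2$.
> 2. Let $p$ be the positive solution of the equations $p_j+\lambda\sum_{i\sim j}p_ip_j=1$, one for each vertex $j$.
> 3. Compute $\hat p$ with $\|\hat p-p\|_1\le\zeta/2$, taking $\hat p_j=p_j=1$ at isolated vertices.
> 4. Return $w_j=\min\{1,(\hat p_j-\zeta)_+\}$ for admissible records, and $w_j=0$ for the others.

To compare neighboring inputs, we list the two versions of the changed record separately. Each version has weight zero in the input that does not contain it.

**Lemma 3.1.** *Algorithm 1 runs in polynomial time and returns a clean $w$. Neighboring inputs give $\|w-w'\|_1\le2+\zeta$. If all records are admissible and none conflict, then every $w_j$ equals $1-\zeta$.*

*Proof.* The equations say that $x=\ln p$ is a critical point of
$$\sum_j(e^{x_j}-x_j)+\lambda\sum_{\{i,j\}:\,i\sim j}e^{x_i+x_j}.$$
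This function is strictly convex and coercive, so $p$ exists and is unique. The minimizer lies in the box $-\ln(1+\lambda N)\le x_j\le0$, on which the function is $(1+\lambda N)^{-1}$-strongly convex. Hence $\hat p$ can be computed in polynomial time.

If $w_j>0$, then $p_j>\zeta/2$. Two adjacent vertices of positive weight would give $\lambda p_ip_j>1$, which is impossible. So $w$ is clean. The last claim of the lemma is immediate.

For stability, delete a vertex $k$. Let $q$ be the solution for the smaller graph, extended by $q_k=0$. Subtracting the two systems gives
$$(p_j-q_j)+\lambda\sum_{i\sim j}(p_ip_j-q_iq_j)=\mathbf 1\{j=k\}.$$
Multiply by $s_j=\operatorname{sign}(p_j-q_j)$ and sum over $j$:
$$\|p-q\|_1+\lambda\sum_{\{i,j\}:\,i\sim j}(s_i+s_j)(p_ip_j-q_iq_j)\le1.$$
If $s_i+s_j>0$, then $p_i\ge q_i$ and $p_j\ge q_j$. If $s_i+s_j<0$, both inequalities are reversed. Every edge term is therefore nonnegative, and $\|p-q\|_1\le1$.

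A replacement consists of at most one deletion and one insertion, so $\|p-p'\|_1\le2$. Step 4 is 1-Lipschitz, and the two numerical errors add at most $\zeta$. ∎

## 4 Operator Norm Estimation

For $a\in\mathbb R^D$, define the feature vector
$$c(a)=K^{-1/2}\big(B^{-2},\;aa^T-B^{-2}I_D,\;a^{\otimes3},\dots,a^{\otimes K}\big).$$
It has $K$ blocks, and $\|c(a)\|\le1$ for admissible $a$. The side effects in our mechanism will be controlled by the matrix
$$T_w=\sum_j\sigma_jw_j\,a_j\,c(a_j)^T.$$
One record can change $\|T_w\|_{op}$ by a constant, which is too much for the test we need. The next lemma gives a proxy with much smaller sensitivity.

**Lemma 4.1.** *There is a statistic $\Psi(w)$, computable in time $d^{O(K)}$, such that for clean $w,w'$ with $\|w-w'\|_1\le3$,*
$$|\Psi(w)-\Psi(w')|\le5\theta\qquad\text{and}\qquad\big|\Psi(w)-\|T_w\|_{op}\big|\le3\theta^{1-2K}.$$

*Proof.* Take variables $v\in\mathbb R^D$ and $u$ in the feature space. Consider polynomials of degree at most $2K$ in $v$ and at most $2$ in $u$. Let $\mathcal E$ be the set of linear functionals $\tilde{\mathbb E}$ on these polynomials that satisfy $\tilde{\mathbb E}1=1$ and are nonnegative on $q^2$, $q^2(1-\|v\|^2)$ and $q^2(1-\|u\|^2)$ whenever the degrees permit. This set does not depend on the data.

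For $\tilde{\mathbb E}\in\mathcal E$ and admissible $a_j$, put
$$s_j=\sigma_j\tilde{\mathbb E}\big[\langle a_j,v\rangle\langle c(a_j),u\rangle\big],\qquad m_j=\theta^{1-2K}\,\tilde{\mathbb E}\langle a_j,v\rangle^{2K},\qquad \ell_j=\min\{\theta,\,s_j+m_j\}.$$
Let $\Psi(w)$ be $\max_{\mathcal E}\sum_jw_j\ell_j$, computed deterministically to within $\theta$. The objective is concave, and $\mathcal E$ is a bounded spectrahedron of size $d^{O(K)}$. The uniform measure on the product of the unit balls gives a strictly feasible point, so the ellipsoid method applies.

Cauchy–Schwarz gives $s_j^2\le\tilde{\mathbb E}\langle a_j,v\rangle^2$. Nonnegative univariate polynomials are sums of squares, so Jensen's inequality $(\tilde{\mathbb E}\langle a_j,v\rangle^2)^K\le\tilde{\mathbb E}\langle a_j,v\rangle^{2K}$ also holds. Hence $m_j\ge\theta^{1-2K}s_j^{2K}$, and in particular $m_j\ge|s_j|$ whenever $|s_j|\ge\theta$. It follows that
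$$|\ell_j|\le\theta\qquad\text{and}\qquad|\ell_j-s_j|\le m_j.$$
By the first inequality, the exact maxima for $w$ and $w'$ differ by at most $3\theta$. This gives the sensitivity bound.

By (2), the polynomial $2\|v\|^{2K}-\sum_jw_j\langle a_j,v\rangle^{2K}$ is a positive semidefinite quadratic form in $v^{\otimes K}$. Therefore $\sum_jw_jm_j\le2\theta^{1-2K}$. Also,
$$\max_{\mathcal E}\sum_jw_js_j=\max_{\mathcal E}\tilde{\mathbb E}[v^TT_wu]=\|T_w\|_{op}.$$
Here "$\le$" is Cauchy–Schwarz, and "$\ge$" follows by evaluating at the top singular vectors. Together with $|\ell_j-s_j|\le m_j$, this gives the approximation bound. ∎

## 5 Private Summation

### 5.1 The Weight Function

Define
$$\omega(t)=\sqrt{\pi/2}\int_0^\infty e^{-|t|x-x^2/2}\,dx=\sqrt{\pi/2}\;\frac{\Pr[\xi>|t|]}{\varphi(t)},$$
where $\xi\sim\mathcal N(0,1)$ has density $\varphi$. For an admissible $a$, we use the smoothed function
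$$\omega_a(t)=\mathbb E\,\omega\big(t+\sqrt{1-\|a\|^2}\,\xi\big).$$
The smoothing makes the Gaussian averages below independent of $\|a\|$.

**Lemma 5.1.** *Let $a$ be admissible and $g\sim\mathcal N(0,I_D)$.*

1. *$|\omega_a|\le2$, $|\omega_a'|\le2$, and $|\omega_a^{(k)}|=O_*(1)$ for $k\le K$.*
2. *$\big|t\,\omega_a(t)-\|a\|^2\omega_a'(t)\big|\le\sqrt{\pi/2}$ for all $t$.*
3. *The numbers $\nu_k=\mathbb E\,\omega_a^{(k)}(\langle a,g\rangle)$ do not depend on $a$, and $\nu_0=1$, $\nu_1=0$, $\nu_2=-1/3$.*

*Proof.* The integral formula gives $0\le\omega\le\pi/2$ and $|\omega'|\le\sqrt{\pi/2}$. The smoothing variance $s^2=1-\|a\|^2$ is at least $\zeta$. This proves (1).

Differentiating gives $t\omega(t)-\omega'(t)=\sqrt{\pi/2}\operatorname{sign}(t)$ for $t\ne0$. Evaluate this identity at $t+s\xi$ and take expectations. By Gaussian integration by parts, the left side becomes $t\omega_a(t)+(s^2-1)\omega_a'(t)$. This proves (2).

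The variable $\langle a,g\rangle+s\xi$ is standard normal. So $\nu_k$ is the $k$-th derivative of $x\mapsto\mathbb E\,\omega(x+\xi)$ at zero. This function is even, so $\nu_1=0$. Finally,
$$\nu_0=\sqrt{\pi/2}\;\mathbb E|\xi|=1,\qquad \nu_2=\mathbb E[(\xi^2-1)\omega(\xi)]=\tfrac13\sqrt{\pi/2}\;\mathbb E|\xi|^3-1=-\tfrac13.\qquad∎$$

For clean $w$ and independent $g,g'\sim\mathcal N(0,I_D)$, define
$$U_a(g)=\frac{\langle a,g\rangle\,g}{3B^2},\qquad V_w(g)=\tau\sum_j\sigma_jw_j\Big(a_j\,\omega_{a_j}(\langle a_j,g\rangle)+U_{a_j}(g)\Big),\qquad Y_w=g+V_w(g)+\zeta g'.$$
The correction $U_a$ is tiny for each record. Its purpose is to produce the term $-B^{-2}I_D$ in $c(a)$, which we need for Gaussian data to pass the test.

### 5.2 Moving the Noise

We first show that $V_w$ is nearly constant in any fixed direction when $T_w$ is small.

**Lemma 5.2.** *For clean $w$, $\|v\|\le1$ and $p\ge2$,*
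$$\|\partial_vV_w(g)\|_{L^p}\le O_*\big(p^{(K-1)/2}\big)\,\tau\|T_w\|_{op}.$$

*Proof.* Let $f=\partial_vV_w$. Applying Fact 2.4(2) repeatedly gives
$$\|f\|_{L^p}\le\sum_{k=0}^{K-2}O(\sqrt p)^k\,\|\mathbb E\nabla^kf\|+O(\sqrt p)^{K-1}\sup_g\|\nabla^{K-1}f(g)\|.$$
It suffices to bound each norm on the right by $O_*(\tau\|T_w\|_{op})$.

Put $x_j=\tau\sigma_jw_j\langle a_j,v\rangle$, so that $\|\sum_jx_jc(a_j)\|\le\tau\|T_w\|_{op}$. We have $\partial_vU_a=(\langle a,g\rangle v+\langle a,v\rangle g)/(3B^2)$. Lemma 5.1(3) then gives $\mathbb Ef=0$ and
$$\mathbb E\nabla f=-\frac13\sum_jx_j\big(a_ja_j^T-B^{-2}I_D\big)+\frac\tau3\,v\Big(B^{-2}\sum_j\sigma_jw_ja_j\Big)^T,$$
$$\mathbb E\nabla^kf=\nu_{k+1}\sum_jx_ja_j^{\otimes(k+1)}\qquad(2\le k\le K-2).$$
The vector in large parentheses is $\sqrt K$ times the first column of $T_w$. Each of the other sums is $\sqrt K$ times a block of $\sum_jx_jc(a_j)$. So all these terms satisfy the required bound.

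Finally, $\nabla^{K-1}f(g)=\sum_jx_j\,\omega_{a_j}^{(K)}(\langle a_j,g\rangle)\,a_j^{\otimes K}$. Lemma 5.1(1) and the two sides of (2) give
$$\|\nabla^{K-1}f(g)\|^2\le O_*(1)\sum_jx_j^2\le O_*(1)\Big\|\sum_jx_ja_j^{\otimes K}\Big\|^2\le O_*\big(\tau^2\|T_w\|_{op}^2\big).\qquad∎$$

**Lemma 5.3.** *Let $w,w'$ be clean, with $\|w-w'\|_1\le2+\zeta$ and $\tau\|T_{w'}\|_{op}\le2L^{-K}$. Then for every event $S$,*
$$\Pr[Y_w\in S]\le e^{(1-2\zeta)\varepsilon}\Pr[Y_{w'}\in S]+2e^{-L}.$$

*Proof.* Let $b_j=\tau\sigma_j(w_j'-w_j)$, so that $\sum_j|b_j|\le(2+\zeta)\tau$. For $t\in[0,1]$, define
$$\Delta(g)=\sum_jb_j\,a_j\,\omega_{a_j}(\langle a_j,g\rangle),\qquad\Phi_t(g)=g-t\Delta(g).$$

*The cost of the move.* By Lemma 5.1(1), both $\|\Delta\|$ and the nuclear norm of $\nabla\Delta$ are $O(\tau)$. So $\Phi_t$ is a diffeomorphism of $\mathbb R^D$. For every $h\ge0$, a change of variables gives $\mathbb Eh(g)=\mathbb E[h(\Phi_t(g))e^{\Lambda(g)}]$, where
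$$\Lambda=t\langle g,\Delta\rangle-\tfrac12t^2\|\Delta\|^2+\ln\det(I-t\nabla\Delta)=t\big(\langle g,\Delta\rangle-\operatorname{div}\Delta\big)\pm O(\tau^2).$$
With $y_j=\langle a_j,g\rangle$, we have
$$\langle g,\Delta\rangle-\operatorname{div}\Delta=\sum_jb_j\big(y_j\omega_{a_j}(y_j)-\|a_j\|^2\omega_{a_j}'(y_j)\big).$$
By Lemma 5.1(2), for every $g$,
$$|\Lambda|\le(2+\zeta)\tau\sqrt{\pi/2}+O(\tau^2)\le(1-3\zeta)\varepsilon.$$
Therefore
$$\mathbb Eh(\Phi_t(g))\le e^{(1-3\zeta)\varepsilon}\,\mathbb Eh(g). \tag{3}$$

*The side effect.* Let $R=\big[\Phi_1(g)+V_{w'}(\Phi_1(g))\big]-\big[g+V_w(g)\big]$. Since $V_{w'}-V_w=\Delta+\sum_jb_jU_{a_j}$,
$$R=V_{w'}(\Phi_1(g))-V_{w'}(g)+\sum_jb_jU_{a_j}(g).$$
Integrating along the segment from $g$ to $\Phi_1(g)$ gives
$$\|R\|\le\sum_j|b_j|\Big(2\int_0^1\big\|(\partial_{a_j}V_{w'})(\Phi_t(g))\big\|\,dt+\|U_{a_j}(g)\|\Big).$$
The directions $a_j$ do not depend on $g$. Take $p=L$ and apply Minkowski's inequality, (3) and Lemma 5.2:
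$$\|R\|_{L^p}\le O_*\big(\tau L^{-(K+1)/2}\big)+O\big(\tau\sqrt L/d\big)\le\tau/L^2.$$
By Markov's inequality, $\|R\|\le e\tau/L^2$ except with probability $e^{-L}$.

*Hiding the side effect.* Fix a $g$ for which this bound holds. Lemma 2.2(3) applies to the shift $R$ and the noise $\zeta g'$, with parameters $(\zeta\varepsilon,e^{-L})$. Averaging over $g$ gives
$$\Pr[Y_w\in S]\le e^{\zeta\varepsilon}\Pr\big[\Phi_1(g)+V_{w'}(\Phi_1(g))+\zeta g'\in S\big]+2e^{-L}.$$
By (3), the probability on the right is at most $e^{(1-3\zeta)\varepsilon}\Pr[Y_{w'}\in S]$. ∎

It is enough to evaluate $\omega_a$ to inverse-polynomial accuracy, because the numerical error can be included in $R$.

### 5.3 Putting Everything Together

> **Algorithm 2: PrivateSum$(a_1,\dots,a_N;\sigma)$**
> 1. Let $w=\mathrm{StableWeights}(a_1,\dots,a_N)$.
> 2. Draw $Z\sim\mathrm{Lap}(5\theta/(\zeta\varepsilon))$. If $\tau(\Psi(w)+Z)>L^{-K}$, return $\bot$.
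> 3. Draw $g,g'\sim\mathcal N(0,I_D)$ and return $Y_w/\tau'$, where $\tau'=\tau(1-\zeta)\big(1+\frac1{3B^2}\big)$.

**Theorem 5.4.** *Algorithm 2 is $(\varepsilon,\delta)$-DP and runs in polynomial time. Suppose that all records are admissible, none conflict, and*
$$\tau\Big\|\sum_j\sigma_ja_jc(a_j)^T\Big\|_{op}\le\tfrac13L^{-K}. \tag{4}$$
*Then, with probability $1-O(e^{-L})$, the output equals*
$$\sum_j\sigma_ja_j+\frac{\sqrt{2\pi}}\varepsilon\,(g+r),\qquad\text{where }\|r\|=O(\zeta\sqrt D).$$

*Proof.* Except with probability $e^{-L}$, we have $\tau|Z|\le5\theta L/\zeta\le L^{-K}/3$. By Lemma 4.1 and $\varepsilon\le L^{-C}$, the quantity $\tau\Psi(w)$ is within $L^{-K}/3$ of $\tau\|T_w\|_{op}$. So the test in Step 2 passes with probability at most $e^{-L}$ if $\tau\|T_w\|_{op}>2L^{-K}$. It passes with probability at least $1-e^{-L}$ if $\tau\|T_w\|_{op}\le L^{-K}/3$.

*Privacy.* Let $w,w'$ come from neighboring inputs. By Lemmas 3.1 and 4.1, the outcome of the test is $(\zeta\varepsilon,0)$-DP. There are two cases.

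- If $\tau\|T_{w'}\|_{op}>2L^{-K}$, then both inputs pass with probability at most $2e^{-L}\le\delta$. The privacy inequality follows from that of the test.
- Otherwise Lemma 5.3 applies. The test is independent of $Y_w$, so the combined parameters are $((1-\zeta)\varepsilon,2e^{-L})$.

*Accuracy.* Every weight equals $1-\zeta$, so by (4) the test passes with probability at least $1-e^{-L}$. By Lemma 5.1(3) and $\mathbb EU_a=a/(3B^2)$, we have $\mathbb EV_w=\tau'\sum_j\sigma_ja_j$. Fact 2.4(2) and Lemma 5.2 with $p=L$ give
$$\|V_w-\mathbb EV_w\|_{L^p}\le O(\sqrt{LD})\max_{\|v\|=1}\|\partial_vV_w\|_{L^p}\le\sqrt D/L.$$
Thus, with probability $1-O(e^{-L})$, we have $\|V_w-\mathbb EV_w\|\le\zeta\sqrt D$ and $\|g\|,\|g'\|\le2\sqrt D$. The claim follows because $1/\tau'=(1\pm O(\zeta))\sqrt{2\pi}/\varepsilon$. ∎

## 6 Our Estimator

The estimator preconditions the data and then calls Algorithm 2 once. It includes synthetic standard Gaussian samples with negative signs, which cancel most of the expectation of the matrix in (4). Let
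$$\phi(z)=(zz^T-I)/\sqrt2\in\mathbb R^D,\qquad n_*=\frac{\sqrt\pi\,d^2}{\alpha\varepsilon}.$$

> **Algorithm 3: GaussianEstimator**
> 1. Run the algorithm of Theorem 2.3 on $\lfloor\gamma n_*/8\rfloor$ samples to get $\tilde\mu,\tilde\Sigma$. Return $\bot$ if it fails or $\tilde\Sigma$ is not positive definite.
> 2. Take $n=\lceil(1+\gamma/4)n_*\rceil$ fresh samples $X_j$. For $j\le n$, set $z_j=\tilde\Sigma^{-1/2}(X_j-\tilde\mu)$ and $\sigma_j=1$.
> 3. For $n<j\le2n$, draw $z_j\sim\mathcal N(0,I_d)$ and set $\sigma_j=-1$.
> 4. Let $H$ be the output of PrivateSum on $a_j=\phi(z_j)/B$. Return $\bot$ if $H=\bot$.
> 5. Return $\hat\mu=\tilde\mu$ and $\hat\Sigma=\tilde\Sigma^{1/2}\big(I+\frac{\sqrt2B}{n}H\big)\tilde\Sigma^{1/2}$.

**Theorem 6.1.** *For every integer $A\ge1$ and every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $\alpha,\beta,\varepsilon,\delta\in(0,1]$ and $L=\ln(10d/\beta\delta)$ satisfy*
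$$d\ge L^C,\qquad\alpha\ge d^{-A},\qquad\varepsilon\le\alpha/L^C.$$
*Then there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that uses at most $(1+\gamma)\sqrt\pi\,d^2/(\alpha\varepsilon)$ samples from an arbitrary $\mathcal N(\mu,\Sigma)$. With probability $1-\beta$, its output satisfies (1) and*
$$d_{TV}\big(\mathcal N(\mu,\Sigma),\mathcal N(\hat\mu,\hat\Sigma)\big)\le\frac{\alpha}{2\sqrt\pi}+O(\alpha^2).$$

Rescaling $\alpha$ gives the total variation statement of Theorem 1.1.

Let $\zeta$ be a sufficiently small absolute multiple of $\gamma$. We first treat the case $\Sigma\succ0$ and $\varepsilon\ge\alpha/d$. Then $N=2n\le d^{2A+4}$, so the assumptions of Section 2.3 hold. The main step is to show that preconditioned data pass the test.

**Lemma 6.2.** *Suppose $z_1,\dots,z_n\sim\mathcal N(m,I+E)$ with $\|m\|,\|E\|_{op}=\tilde O(\alpha/\sqrt d)$. With probability $1-O(e^{-L})$, the vectors $a_1,\dots,a_{2n}$ are admissible, have no conflicts, and satisfy (4).*

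*Proof.* For $t\in[0,1]$, let $P_t=\mathcal N(tm,\Sigma_t)$ with $\Sigma_t=I+tE$. The real samples have law $P_1$ and the synthetic samples have law $P_0$. Let $z\sim P_t$ and $a=\phi(z)/B$. All bounds below are uniform in $t$. Note that $\|E\|=\tilde O(\alpha)$.

*Norms and inner products.* We have $\|\mathbb E\phi\|=\tilde O(1)$. For a unit $v\in\mathbb R^D$, viewed as a symmetric matrix,
$$\operatorname{Var}\langle\phi,v\rangle=\operatorname{tr}(v\Sigma_tv\Sigma_t)+2t^2m^Tv\Sigma_tvm=1\pm\tilde O(d^{-1/2}). \tag{5}$$
Let $a'$ be an independent vector of the same form, for any value of $t$. By Fact 2.4(1), for $p=O_*(L)$,
$$\|\langle a,v\rangle\|_{L^p}=\tilde O(1/d),\qquad\|\langle a,a'\rangle\|_{L^p}=\tilde O(1/d). \tag{6}$$
The second bound follows from the first by conditioning on $a'$. Markov's inequality and a union bound over the $e^{O_*(L)}$ pairs rule out conflicts.

Also $\|\phi(z)\|^2=(\|z\|^4-2\|z\|^2+d)/2$, and $\|z\|^2=(1\pm\zeta/4)d$ except with probability $e^{-\Omega(\zeta^2d)}$. On that event $a$ is admissible.

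*The features.* We claim that for every unit vector $u$,
$$\|\langle c(a),u\rangle\|_{L^2}=\tilde O(d^{-3/2}). \tag{7}$$
It suffices to check each block. The first block is $B^{-2}=O(d^{-2})$.

The second block is $B^{-2}(\phi\phi^T-I_D)$. By (5),
$$\|\mathbb E\phi\phi^T-I_D\|\le\sqrt D\cdot\tilde O(d^{-1/2})+\|\mathbb E\phi\|^2=\tilde O(\sqrt d).$$
Let $W$ be a symmetric $D\times D$ matrix with $\|W\|\le1$. The gradient of $z\mapsto\phi^TW\phi$ has norm at most $2\sqrt2\,\|W\phi\|\,\|z\|$. By (6) and Minkowski's inequality, $\|W\phi\|_{L^4}=\tilde O(1)$. The Gaussian Poincaré inequality then gives $\operatorname{Var}(\phi^TW\phi)=\tilde O(d)$. So this block contributes $\tilde O(\sqrt d/B^2)=\tilde O(d^{-3/2})$.

For $k\ge3$, let $a'$ be an independent copy of $a$. The second-moment matrix of $a^{\otimes k}$ has Frobenius norm $(\mathbb E\langle a,a'\rangle^{2k})^{1/2}=\tilde O(d^{-k})$. So the $k$-th block contributes $\tilde O(d^{-k/2})$. This proves (7).

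*The expectation.* Let $T=\sum_j\sigma_ja_jc(a_j)^T$, and let $s_t=\partial_t\ln P_t(z)$. This is a quadratic polynomial in $z$, written out in Appendix A, and $\|s_t\|_{L^4}=O(\|m\|+\|E\|)=\tilde O(\alpha)$. For unit $v,u$, Hölder's inequality with (6) and (7) gives
$$|v^T(\mathbb ET)u|=n\,\Big|\int_0^1\mathbb E_{P_t}\big[s_t\,\langle a,v\rangle\,\langle c(a),u\rangle\big]\,dt\Big|=\tilde O\big(n\alpha d^{-5/2}\big).$$
Since $\tau n=O(d^2/\alpha)$, we get $\tau\|\mathbb ET\|_{op}=\tilde O(d^{-1/2})$.

*The fluctuation.* Replace each inadmissible summand of $T$ by zero. With the required probability this does not change $T$. By Cauchy–Schwarz, it changes $\mathbb ET$ by an amount exponentially small in $d$. By (6) and (7), Fact 2.4(3) now applies with $s=\tilde O(1/d)$. As $n\ge d^2$, it gives $\|T-\mathbb ET\|_{op}=\tilde O(\sqrt n/d)$. Altogether,
$$\tau\|T\|_{op}=\tilde O\big(d^{-1/2}+\sqrt{\varepsilon/\alpha}\big),$$
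which is at most $L^{-K}/3$ when $C$ is large. ∎

*Proof of Theorem 6.1.* *Privacy.* Condition on the result of Step 1 and on the synthetic samples. Each remaining sample then affects one vector $a_j$. So Theorem 5.4 and Lemma 2.2(1) show that Algorithm 3 is $(\varepsilon,\delta)$-DP.

*Accuracy.* Since $\varepsilon\le\alpha$, Step 1 has enough samples for Theorem 2.3 with some $\eta=\tilde O(\alpha/\sqrt d)$ and failure probability $e^{-L}$. On success, $z_1,\dots,z_n$ satisfy the hypothesis of Lemma 6.2, and $\|\hat\mu-\mu\|_\Sigma\le\zeta\alpha$.

With probability $1-O(e^{-L})$, the matrix
$$\frac{\sqrt2B}{n}\sum_j\sigma_ja_j=\frac1n\sum_{j\le n}\big(z_jz_j^T-z_{n+j}z_{n+j}^T\big)$$
is within $\tilde O(d/\sqrt n)+\|m\|^2\le\zeta\alpha$ of $E$. Here we used $d/\sqrt n\le\alpha\sqrt{\varepsilon/\alpha}$. Since $\sqrt2B=(1\pm O(\zeta))d$, Theorem 5.4 gives
$$\frac{\sqrt2B}{n}H-E=\frac{\sqrt{2\pi}\,d}{\varepsilon n}\,g+r',\qquad\|r'\|=O(\zeta\alpha).$$
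With probability $1-O(e^{-L})$, we have $\|g\|\le(1+\zeta)d/\sqrt2$ and, as a matrix, $\|g\|_{op}=O(\sqrt d)$. So the Gaussian term has Frobenius norm at most
$$(1+\zeta)\frac{\sqrt\pi\,d^2}{\varepsilon n}\le\frac{(1+\zeta)\,\alpha}{1+\gamma/4},$$
and operator norm $O(\alpha/\sqrt d)$.

Our error measures are affine invariant, and whitening by $I+E$ changes the error matrix by only $O(\zeta\alpha)$. Hence
$$\|\hat\Sigma-\Sigma\|_\Sigma\le\frac{\alpha}{1+\gamma/4}+O(\zeta\alpha)\le\alpha.$$
In the same way, Lemma 2.5 bounds the total variation distance by
$$\frac{\alpha}{2\sqrt\pi\,(1+\gamma/4)}+O(\zeta\alpha)+O(\alpha^2)\le\frac\alpha{2\sqrt\pi}+O(\alpha^2).$$
This last bound is trivial if $\alpha$ is too large for the lemma. The total failure probability is $O(e^{-L})\le\beta$.

*Small $\varepsilon$.* Suppose $\varepsilon<\varepsilon_0:=\alpha/d$. Then $\varepsilon_0\le\alpha/L^C$, so the case above applies with $\varepsilon_0$. Including the step in Section 6.1, that algorithm uses $n_0\le(1+\gamma/2)\sqrt\pi\,d^2/(\alpha\varepsilon_0)+1$ samples. Run it on a random subset of $\lceil n_0(e^{\varepsilon_0}-1)/\varepsilon\rceil$ samples. This number is at most $(1+\gamma)n_*$, because $\varepsilon_0\le1/d$. Privacy follows from Lemma 2.2(4), and accuracy is unchanged. ∎

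### 6.1 Handling the Degenerate Case

For singular $\Sigma$, the norms in (1) are taken within the affine support of the distribution. Any $d+1$ samples almost surely span this support. Applying Lemma 2.2(5) to the affine spans of disjoint groups recovers it with $O(dL/\varepsilon)\le\gamma n_*/8$ samples.

Project the remaining records onto the recovered subspace, and append independent $\mathcal N(0,1)$ coordinates to restore the dimension to $d$. Run Algorithm 3 and return the marginal on the subspace. The padded covariance is block diagonal, so taking the marginal increases none of the errors.

## 7 Lower Bound

**Theorem 7.1.** *Fix $\gamma\in(0,1)$. Let $d\to\infty$, $\varepsilon\to0$, $\delta=o(\varepsilon/d)$ and $\alpha\le1$. Let $(\hat\mu,\hat\Sigma)$ be any $(\varepsilon,\delta)$-DP estimator on $n$ samples from $\mathcal N(0,\Sigma)$.*

1. *If $n\le(1-\gamma)\sqrt\pi\,d^2/(\alpha\varepsilon)$, then there is a $\Sigma$ with $\|\Sigma-I\|_{op}=o(1)$ for which $\Pr[\|\hat\Sigma-\Sigma\|_\Sigma\le\alpha]=o(1)$.*
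2. *If $\alpha\to0$ and $n\le(1-\gamma)\,d^2/(2\alpha\varepsilon)$, then the same holds for the event $d_{TV}(\mathcal N(0,\Sigma),\mathcal N(\hat\mu,\hat\Sigma))\le\alpha$.*

Both parts follow from one lemma, stated under the same assumptions on $d,\varepsilon,\delta$.

**Lemma 7.2.** *Let $\rho=O(1)$, let $f:\mathbb R^D\to[0,1]$ be measurable, and let $F:\mathbb R^D\to\mathbb R^D$ be Lipschitz. Suppose that*
$$|F(E)|_{tv}\le\rho f(E)\ \text{ for all }E,\qquad\operatorname{div}F(E)\ge Df(E)-o(D)\ \text{ uniformly for almost all }E.$$
*If $n\le(1-\gamma/2)D/(\rho\varepsilon)$, then $\mathbb Ef(\hat\Sigma-\Sigma)=o(1)$ for some $\Sigma$ with $\|\Sigma-I\|_{op}\le2d^{-1/5}$.*

*Proof.* Give $\Sigma$ the prior $\mathcal N(I,d^{-3/2}I_D)$ on symmetric matrices, with density $\Pi$. Let $\chi(\Sigma)\in[0,1]$ be a $d^{1/5}$-Lipschitz cutoff that equals $1$ when $\|\Sigma-I\|_{op}\le d^{-1/5}$ and $0$ when $\|\Sigma-I\|_{op}\ge2d^{-1/5}$. Then $\mathbb E\chi\to1$ and $\mathbb E\|\nabla\ln\Pi\|=O(d^{7/4})$. Only matrices in the support of $\chi$ matter below, and these are positive definite.

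Let $p_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. Integrate by parts in $\Sigma$ with the samples and the output fixed. With $F$ evaluated at $\hat\Sigma-\Sigma$, this gives
$$\mathbb E[\chi\operatorname{div}F]=\mathbb E\langle F,\nabla\chi+\chi\nabla\ln\Pi\rangle+\sum_{j=1}^n\mathbb E\big[\chi\,\langle F,\nabla_\Sigma\ln p_\Sigma(X_j)\rangle\big]. \tag{8}$$
Since $\|F\|=O(\rho)$, the first term on the right is $o(D)$.

Now fix $j$ and a $\Sigma$ in the support of $\chi$. For an output $y$ and a point $z$, let
$$h(y,z)=\langle F(y-\Sigma),\nabla_\Sigma\ln p_\Sigma(z)\rangle=\tfrac12\big(\xi^T\tilde F\xi-\operatorname{tr}\tilde F\big),$$
where $\xi=\Sigma^{-1/2}z$ and $\tilde F=\Sigma^{-1/2}F(y-\Sigma)\Sigma^{-1/2}$. We have $\|\tilde F-F\|=o(\|F\|)$. So, for fixed $y$ and $z\sim p_\Sigma$,
$$\mathbb Eh=0,\qquad\mathbb Eh_+=|\tilde F|_{tv}\le(1+o(1))\,\rho f(y-\Sigma),\qquad\|h\|_{L^2}=O(\rho)\,f(y-\Sigma). \tag{9}$$
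Also $\mathbb E_z\sup_y|h(y,z)|=O(\rho d)$.

Draw independent $z_0,\dots,z_k\sim p_\Sigma$. Let $q_i$ be the density of $\hat\Sigma$ given $X_j=z_i$, with respect to a common dominating measure. Put
$$q_*=\min_{0\le i\le k}q_i,\qquad h_i=h(\cdot,z_i),\qquad\bar h=\frac1k\sum_{i=1}^kh_i.$$
We want to bound $J=\mathbb E\,h(\hat\Sigma,X_j)=\mathbb E\int q_1h_1$. For $l\ne i$ we have $\mathbb E\int q_ih_l=0$. Since also $\sum_{i=1}^k(h_i-\bar h)=0$,
$$\Big(1-\frac1k\Big)J=\mathbb E\,\frac1k\sum_{i=1}^k\int(q_i-q_*)(h_i-\bar h).$$
Pointwise,
$$0\le q_i-q_*\le(e^\varepsilon-1)q_0+\sum_{l\ne i}(q_i-e^\varepsilon q_l)_+.$$
By privacy, each term of the last sum integrates to at most $\delta$. Hence
$$\Big(1-\frac1k\Big)J\le(e^\varepsilon-1)\,\mathbb E\int q_0\,(h_1-\bar h)_++O(k\delta\rho d).$$
The density $q_0$ is independent of $z_1,\dots,z_k$. By (9), the expectation on the right is at most $(1+o(1)+O(k^{-1/2}))\,\rho\,\mathbb Ef(\hat\Sigma-\Sigma)$. Let $k\to\infty$ slowly enough that $k\delta d=o(\varepsilon)$. Then
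$$J\le(1+o(1))\,\varepsilon\rho\,\mathbb Ef(\hat\Sigma-\Sigma)+o(\varepsilon\rho).$$
Substituting into (8) gives
$$D\,\mathbb E[\chi f]\le(1-\gamma/2+o(1))\,D\,\mathbb E[\chi f]+o(D).$$
So $\mathbb E[\chi f]=o(1)$. Since $\mathbb E\chi\to1$, some $\Sigma$ in the support of $\chi$ satisfies the conclusion. ∎

*Proof of Theorem 7.1.* We may assume that $\hat\Sigma$ is symmetric. Let $\psi$ be the piecewise linear function that equals $1$ up to $(1+\gamma/8)\alpha$ and $0$ from $(1+\gamma/4)\alpha$ on.

*Part 1.* Let $P(E)$ clip the eigenvalues of $E$ to $[-\alpha d^{-1/4},\alpha d^{-1/4}]$. Set $f(E)=\psi(\|E\|)$ and $F=fP$. By Lemma 2.5, for large $d$ we have $|F|_{tv}\le\rho f$ with $\rho=(1+\gamma/2)\alpha/(2\sqrt\pi)$.

The map $P$ is the projection onto a convex set, so its derivative is positive semidefinite almost everywhere. If $f(E)>0$, then all but at most $4\sqrt d$ eigenvalues of $E$ lie strictly inside the clipping interval. The derivative of $P$ is the identity on symmetric matrices supported on the span of their eigenvectors. Hence
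$$\operatorname{div}P\ge(d-4\sqrt d)^2/2=D-o(D).$$
Also $|\langle\nabla f,P\rangle|=O(1/\gamma)$, so the divergence condition holds.

Since $(1-\gamma)(1+\gamma/2)\le1-\gamma/2$, Lemma 7.2 applies. For the $\Sigma$ it provides, $\|\hat\Sigma-\Sigma\|_\Sigma\le\alpha$ implies $\|\hat\Sigma-\Sigma\|\le(1+o(1))\alpha$, and so $f=1$.

*Part 2.* Set $f(E)=\psi(|E|_{tv})$, $F(E)=f(E)E$ and $\rho=(1+\gamma/4)\alpha$. Then $\operatorname{div}F\ge Df-O(1/\gamma)$, and Lemma 7.2 applies again.

By [AAL23, Theorem 1.8], two Gaussians at a sufficiently small total variation distance $\alpha$ have both Mahalanobis errors $O(\alpha)$. By Lemma 2.5, the event in Part 2 therefore implies $|\hat\Sigma-\Sigma|_{tv}\le(1+o(1))\alpha$, and so $f=1$. ∎

## References

- [AAK21] I. Aden-Ali, H. Ashtiani, G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. ALT 2021.
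- [AAL23] J. Arbas, H. Ashtiani, C. Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. ICML 2023.
- [AKTVZ23] D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust and optimal. STOC 2023.
- [AL22] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.
- [ASSSU26] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672.
- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
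- [CMS11] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
- [DJW18] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
- [DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- [GL95] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- [HKM22] S. Hopkins, G. Kamath, M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC 2022.
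- [HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
- [INSTTW19] R. Iyengar, J. Near, D. Song, O. Thakkar, A. Thakurta, L. Wang. Towards practical differentially private convex optimization. IEEE S&P 2019.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces.* 1997.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
- [KMS22] G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS 2022.
- [KMSSU22] G. Kamath, A. Mouzakis, V. Singhal, T. Steinke, J. Ullman. A private and computationally-efficient estimator for unbounded Gaussians. COLT 2022; arXiv:2111.04609.
- [KMV22] P. Kothari, P. Manurangsi, A. Velingker. Private robust estimation by stabilizing convex relaxations. COLT 2022.
- [Nar23] S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.
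- [PH24] V. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, 1986.
- [QG26] Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.
- [RS16] S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.
- [Ste72] C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. Sixth Berkeley Symposium, 1972.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
- [TCKMS22] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML 2022.
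- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [Vad17] S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, 2017.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* 2018.

## A Total Variation Between Nearby Gaussians

*Proof of Lemma 2.5.* Let $\lambda_i$ be the eigenvalues of $E$. Then $\xi^TE\xi-\operatorname{tr}E$ has the law of $\sum_i\lambda_i(\xi_i^2-1)$, whose variance is $2\|E\|^2$. By the $L^1$ Berry–Esseen theorem, its Wasserstein-1 distance from $\mathcal N(0,2\|E\|^2)$ is
$$O\Big(\sum_i|\lambda_i|^3/\|E\|^2\Big)=O(\|E\|_{op}).$$
That normal law has mean absolute value $2\|E\|/\sqrt\pi$. This proves the first claim.

For the second claim, let $P_t$ be the density of $\mathcal N(tb,\Sigma_t)$, where $\Sigma_t=I+tE$. Write $\xi=\Sigma_t^{-1/2}(z-tb)$, $\tilde b=\Sigma_t^{-1/2}b$ and $\tilde E=\Sigma_t^{-1/2}E\Sigma_t^{-1/2}$. Differentiating gives
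$$s_t:=\partial_t\ln P_t=\langle\tilde b,\xi\rangle+\tfrac12\big(\xi^T\tilde E\xi-\operatorname{tr}\tilde E\big),\qquad\partial_ts_t=\tfrac12\|\tilde E\|^2-\|\tilde E\xi+\tilde b\|^2.$$
Hence $\int|\partial_t^2P_t|=\mathbb E|s_t^2+\partial_ts_t|=O(r^2)$. Taylor's theorem then gives
$$d_{TV}(P_0,P_1)=\tfrac12\mathbb E|s_0|\pm O(r^2).$$
The upper bound follows from the triangle inequality. For the lower bound, average $|s_0|$ over $\xi$ and $-\xi$. By convexity, the result is at least $\frac12|\xi^TE\xi-\operatorname{tr}E|$. ∎
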